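\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tbar}{\overline{T}}
\newcommand{\That}{\widehat{T}}
\newcommand{\Tstar}{T^{\star}}
\newcommand{\wtot}{W_{\mathrm{total}}}

\begin{document}

\title{Exact and Worst-Case Latency of Continuous Batching in LLM Inference Serving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analytical models of LLM servers typically replace every request by an average one and predict only mean latency. We analyze continuous batching without this approximation. Requests arrive as a Poisson process, each with an independent, bounded sequence of prefill and decode steps. Iterations run back to back and last a fixed overhead plus the work of their steps. There is no shared token or memory budget.

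For unlimited batch size we obtain the exact distributions of time to first token (TTFT) and inter-token latency (ITL). Our main result then identifies the worst case. Among all workloads with a given histogram of per-step work, the supremum of every positive exponential moment of the iteration time is given by one explicit cascade of birth--death chains, sorted by work. This yields percentile guarantees at every load below saturation, whatever the joint distribution of input and output lengths. If only the largest step is known, a single birth--death chain is the worst case in the convex order.

For maximum batch size $B$ and utilization $\rho_B<1$, we show that the latency distribution differs from the unlimited one by at most a polynomial factor times $\exp(-0.08\,B(1-\rho_B)^2/(1+\eta))$ in total variation, where $\eta$ is the arrival rate times the work of the largest request.
\end{abstract}

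\begin{IEEEkeywords}
queueing theory, LLM inference, continuous batching, branching processes, rearrangement inequalities.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

An autoscaler for large language model (LLM) inference must predict the latency of an allocation before it applies that allocation. Ramani and Tantawi~\cite{RT} model the duration of a server iteration with three parameters and build a controller on a birth--death approximation of the resulting queue. Their chain charges every request the same average work in every iteration. It matches measured mean latencies at light to moderate load. They leave open whether it survives wide or multimodal length distributions, whether it can support percentile service level objectives (SLOs), and what happens near saturation.

The difficulty is feedback. A long iteration collects more arrivals, and these lengthen hundreds of later iterations by amounts that depend on their prompts and their ages. Latency therefore depends on how expensive steps are grouped into requests and ordered within them. A controller can easily count how often steps of each size occur, but the grouping is a much larger object to estimate. Our objective is to solve the queue and to determine exactly how bad it can be given these counts alone. The paper makes three contributions, all within the Poisson model of Section~\ref{sec:model}.

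First, we solve the server with unlimited batch size (Section~\ref{sec:analysis}). When time is counted in iterations, the server is a branching process with immigration. Classical methods then give the joint distribution of TTFT and all inter-token gaps through one scalar recursion.

Second, we prove a sharp rearrangement inequality for this server (Section~\ref{sec:worst}), which is our main result. Fix the load carried by steps of each size. However the steps are assembled into requests, the positive exponential moments of the iteration time are at most those of an explicit cascade of birth--death chains. The cascade is itself a limit of such workloads, so the bound cannot be improved. We also show that the chain of~\cite{RT}, run at the true load with the largest step in place of the average step, bounds every convex function of the iteration time. With the average step it can understate the variance more than thirtyfold (Section~\ref{sec:sizing}).

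Third, we restore the maximum batch size $B$ (Section~\ref{sec:cap}). Waiting destroys the branching property, and a queue could conceivably sustain itself by synchronizing prefills. We bound the steady-state probability of waiting and transfer the unlimited solution in total variation. For large $B$, and under the size conditions stated there, this covers utilizations up to $1-O(\sqrt{\log B/B})$.

\section{Background}\label{sec:background}

Under continuous batching~\cite{Yu}, requests enter and leave the batch between iterations. A request with $n$ input and $m$ output tokens takes $c$ prefill steps followed by $m$ decode steps, one per iteration. In~\cite{RT} an iteration has overhead $\alpha$, and the steps add work
\begin{equation}\label{eq:profile}
\begin{aligned}
W_j&=(\beta+\gamma j)\,n/c, && 1\le j\le c,\\
W_{c+k}&=\beta+\gamma(n+k), && 1\le k\le m,
\end{aligned}
\end{equation}
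where $\beta$ and $\gamma$ are per-token compute and key-value (KV) cache access times.

The birth--death approximation replaces all $L=c+m$ steps by their average $\delta$, so that $i$ active requests complete at total rate $i/(L(\alpha+i\delta))$. Write $\NB(a,p)$ for a negative binomial variable with generating function $((1-p)/(1-pz))^a$. With arrival rate $\lambda$, fixed $c$, no batch limit, and $\rho=\lambda L\delta<1$, the balance equations give the time-average occupancy $\NB(\alpha/\delta+1,\rho)$. Sampling once per iteration weights state $i$ by $1/(\alpha+i\delta)$. The chain therefore predicts the iteration time
\begin{equation}\label{eq:chain}
\alpha+\delta\,\NB(\alpha/\delta,\rho).
\end{equation}

We write $X\le_{\mathrm{cx}}Y$ if $\E f(X)\le\E f(Y)$ for all convex $f$. For nonnegative integer variables of equal mean, this holds if and only if $\E(X-i)^+\le\E(Y-i)^+$ for all integers $i\ge0$. The order is preserved by independent sums and by mixtures~\cite{SS}.

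\section{Related Work}\label{sec:related}

\paragraph{Queueing models of inference serving}
Besides~\cite{RT}, approximate predictors include a limited processor-sharing model~\cite{Patel} and a Monte Carlo method built on an M/G/1 abstraction of prefill~\cite{Gauss}. ServeCast~\cite{ServeCast} simulates a detailed Markov model and reports large errors when lengths are replaced by their means. Stability and congestion under a memory limit are studied in~\cite{Nie,Ao}. The closest rigorous latency result is due to Inoue~\cite{Inoue}, who bounds the mean when every request takes one identical step and the batch is unlimited. We allow many steps of unequal, dependent sizes and obtain distributions.

\paragraph{Branching representations}
The use of branching processes in queues is classical, both for polling~\cite{Resing} and for processor sharing~\cite{Grishechkin,LSZ}. Our representation is a marked, discrete-time Hawkes process~\cite{HO,Kirchner}, and Theorem~\ref{thm:exact} applies that machinery. For equal steps, the corresponding continuous-time model is insensitive to the length distribution~\cite{Kelly}. The depth-first exploration in Appendix~\ref{apx:convex} is modeled on the contour of a splitting tree~\cite{Lambert}.

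\paragraph{Distribution-free bounds}
Exponential moments of Hawkes counts are bounded in~\cite{RBR,Leblanc1,Leblanc2}. Leblanc's bounds are independent of the shape of the kernel and proceed through the total size of a cluster. We bound the intensity at a single time and find the exact supremum over all arrangements of the kernel values. We know of no earlier result of this kind. Its proof uses the bathtub principle~\cite{LL}. Section~\ref{sec:cap} concerns the many-server scale of Halfin and Whitt~\cite{HW}. It borrows the comparison with an infinite-server system from Reed~\cite{Reed} and a telescoping argument from the maximal ergodic lemma. Steady-state bounds such as~\cite{GG} assume arrivals independent of service, which fails here when time is counted in iterations.

\section{System Model}\label{sec:model}

Requests arrive as a Poisson process of rate $\lambda$. Each has a \emph{profile} $W=(W_1,\dots,W_L)$ of positive step works, with $W_k=0$ for $k>L$ and $\wtot=\sum_kW_k$. Profiles are independent, identically distributed, and independent of the arrival times. They take finitely many values, with $L\le\ell$. A \emph{workload} is a rate together with a profile distribution. This includes~\eqref{eq:profile} for any bounded joint distribution of $(n,m,c)$.

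Iterations run back to back. Iteration $t$ executes the next step of every request in the batch, and its duration $T_t$ is $\alpha>0$ plus the work of these steps. An empty iteration lasts $\alpha$. At each iteration boundary, waiting requests are admitted in arrival order until the batch holds $B$ requests. The chunking of a prompt is part of its profile and does not react to other requests, and there is no memory limit. We assume throughout that
\begin{equation*}
\rho=\lambda\,\E\wtot<1,
\qquad\text{and write}\qquad
\Tbar=\frac{\alpha}{1-\rho}.
\end{equation*}
Statistics of the \emph{typical request} are averages over the requests admitted in steady state. Sections~\ref{sec:analysis} and~\ref{sec:worst} take $B=\infty$, and their bounds do not depend on $\ell$.

\section{Analysis}\label{sec:analysis}

\subsection{Branching in the iteration clock}

Cut each iteration into a baseline \emph{piece} of length $\alpha$ and one piece for each step. A request arriving in a baseline piece is a \emph{root}. A request arriving during a step of another request is a \emph{child} of that request. A piece of length $x$ receives a Poisson number of arrivals with mean $\lambda x$, independently of the other pieces. Since $B=\infty$, a request arriving in iteration $s$ takes step $k$ in iteration $s+k$. Hence the \emph{families} of the roots, each consisting of a root and its descendants, evolve independently. They are finite because a request has $\rho<1$ children on average. Superposing the families rooted in all iterations $s\in\mathbb Z$ gives the steady state. We write $T$ for a copy of $T_0$.

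Let $h_k=\lambda\E W_k$. Set $u_t=0$ for $t<0$, $u_0=1$, and $u_t=\sum_kh_ku_{t-k}$ for $t\ge1$. Define
\begin{equation*}
U_t=\sum_{s\le t}u_s,\qquad Z_t=\sum_kW_ku_{t-k}.
\end{equation*}
Then $U_\infty=1/(1-\rho)$. Given its profile, a request arriving in iteration $0$ and its descendants add $Z_t$ to $T_t$ on average. Since $\lambda\E Z_t=u_t$ for $t\ge1$, we have $\E T=\alpha U_\infty=\Tbar$.

\subsection{Latency metrics}

Give the index $0$ to the iteration in which the typical request arrives, and let $\That_k$ be the duration of iteration $k$. As in~\cite{RT}, the first decode step produces the first token. Thus
\begin{equation*}
\mathrm{TTFT}=V\That_0+\That_1+\dots+\That_{c+1},
\end{equation*}
where $V$ is independent and uniform on $[0,1]$. The inter-token gaps are $\That_{c+2},\dots,\That_L$. We write $\E_W$ and $\Prob_W$ when conditioning on the profile of the typical request.

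\begin{theorem}\label{thm:exact}
Let $B=\infty$. Let $\zeta_0,\dots,\zeta_d$ be all nonnegative, or all complex with nonpositive real part, and let $\zeta_t=0$ for $t>d$. For $t\ge0$ define
\begin{equation}\label{eq:y}
y_t=\zeta_t+\lambda\,\E\Big[\exp\Big(\sum_{k=1}^tW_ky_{t-k}\Big)-1\Big].
\end{equation}
Then, with $\Phi=\exp(\sum_t\zeta_tT_{-t})$,
\begin{align}
\E\Phi&=\exp\Big(\alpha\sum_{t\ge0}y_t\Big),\label{eq:transform}\\
\E_W e^{\sum_t\zeta_t\That_{d-t}}
&=\frac{\E[T_{-d}\Phi]}{\Tbar}\exp\Big(\sum_{k=1}^dW_ky_{d-k}\Big).\label{eq:palm}
\end{align}
Moreover, for $k\ge0$,
\begin{equation}\label{eq:mean}
\E_W\That_k=\Tbar+R_k+Z_k,
\end{equation}
where $R_k=\Cov(T_0,T_k)/\Tbar=\lambda\sum_{t\ge1}\E[Z_tZ_{t+k}]$.
\end{theorem}

The factor $\E[T_{-d}\Phi]$ is the derivative of~\eqref{eq:transform} in $\zeta_d$, so~\eqref{eq:y} determines the joint distribution of all latencies.

\begin{proof}
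We claim that a piece of length $x$ in iteration $-t$, together with the families arriving in it, contributes a factor of mean $e^{xy_t}$ to $\Phi$. The piece itself contributes $e^{x\zeta_t}$. By induction on $t$, an arrival with profile $W$ contributes a factor of mean $\exp(\sum_{k\le t}W_ky_{t-k})$. The compound Poisson formula proves the claim. Multiplying over the baseline pieces gives~\eqref{eq:transform}, by monotone or bounded convergence. In the complex case $\operatorname{Re}y_t\le0$ and $|y_t|\le|\zeta_t|+\sum_{k\le t}h_k|y_{t-k}|$, so the series converges.

Given the past, the arrivals in iteration $0$ are Poisson with mean $\lambda T_0$. Averaging over them therefore weights the stationary law by $T_0/\Tbar$ and adds one independent family at a uniform position. This is~\eqref{eq:palm}, and taking means gives~\eqref{eq:mean}.

For the covariance, let $\xi_{s,k}$ be the sum of $W_k$ over the arrivals of iteration $s$, minus $h_kT_s$. These are martingale differences in $s$, with $\E[\xi_{s,i}\xi_{s,j}]=\lambda\Tbar\,\E[W_iW_j]$. The identity $T_t=\alpha+\sum_k(h_kT_{t-k}+\xi_{t-k,k})$ solves to $T_t-\Tbar=\sum_{s,k}\xi_{s,k}u_{t-s-k}$, which gives the formula for $R_k$.
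\end{proof}

As a check, take $L=1$ and $W_1=w$. Then $R_k=w\rho^{k+1}/(1-\rho^2)$, and the mean response time is $\frac32\Tbar+\frac w2(2+\rho)/(1-\rho^2)$. This is the upper bound~(42) of Inoue~\cite{Inoue}, whose server pauses when it is empty.

\section{Worst-Case Analysis}\label{sec:worst}

\subsection{The extremal cascade}

Let $w_1<\dots<w_J$ be the values taken by the step works. The load carried by steps of work $w_j$ is
\begin{equation*}
r_j=\lambda\,w_j\,\E\,\#\{k:W_k=w_j\}.
\end{equation*}
We call $(w_j,r_j)_{j\le J}$ the \emph{work histogram}. It does not record how many steps a request has, which steps share a request, or their order. Put
\begin{equation*}
x_j=r_1+\dots+r_j,\qquad p_j=\frac{r_j}{1-x_{j-1}},
\end{equation*}
so that $x_0=0$ and $x_J=\rho$. Starting from $Y_J=\alpha$, draw successively for $j=J,\dots,1$
\begin{equation}\label{eq:cascade}
Y_{j-1}=Y_j+w_j\,\NB(Y_j/w_j,\,p_j),
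\end{equation}
and let $\Tstar=Y_0$. Each stage is a chain of the form~\eqref{eq:chain}, in which all larger steps act as additional overhead. Conditioning stage by stage gives $\E\Tstar=\Tbar$ and $\E e^{\theta\Tstar}=e^{\alpha\Theta(\theta)}$ for $\theta\ge0$. Here $\Theta(\theta)=\theta_J$, where $\theta_0=\theta$ and
\begin{equation}\label{eq:theta}
1-e^{-w_j\theta_j}=\frac{1-e^{-w_j\theta_{j-1}}}{1-p_j}.
\end{equation}
We set $\Theta(\theta)=\infty$ if some right-hand side is at least one.

\begin{theorem}\label{thm:main}
Let $B=\infty$ and fix a work histogram with $\rho<1$.

(a) Every workload with this histogram satisfies
\begin{gather}
\E e^{\theta T}\le\E e^{\theta\Tstar}\quad\text{for all }\theta\ge0,\label{eq:main}\\
\frac{\Var T}{\Tbar}\le\frac{\Var\Tstar}{\Tbar}
=\sum_{j=1}^Jw_j\Big(\frac1{1-x_j}-\frac1{1-x_{j-1}}\Big).\label{eq:var}
\end{gather}

(b) There is a sequence of workloads with this histogram along which $T$ converges in distribution to $\Tstar$. The right-hand sides in (a) are therefore the exact suprema.
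\end{theorem}

In the extremal sequence every request has steps of one size, and requests with larger steps are much longer. Appendix~\ref{apx:sharp} proves part (b).

\subsection{Proof of the upper bound}

Fix $\theta>0$ with $\theta_J<\infty$, so that $\theta_0<\dots<\theta_J$. Let $y_t$ solve~\eqref{eq:y} with $d=0$ and $\zeta_0=\theta$. By~\eqref{eq:transform} we must show that $\sum_ty_t\le\theta_J$. The obstacle is that the exponential in~\eqref{eq:y} couples all steps of a request. We construct a weight $\varphi$ under which it is bounded by a sum over single steps.

\paragraph{The weight}
Let $b(v)=w_j$ on $[\theta_{j-1},\theta_j)$, with $b=w_1$ on $[0,\theta_0)$ and $b=w_J$ on $[\theta_J,\infty)$. For $v,s,w\ge0$ define
\begin{gather*}
\varphi(v)=e^{-\int_0^vb},\qquad
P(s)=\exp\int_0^{\theta_J}(s-b(v))^+\,dv,\\
g(s,v)=\begin{cases}\varphi(v),&s\le b(v),\\ P(s),&s>b(v),\end{cases}
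\end{gather*}
and $G(w,v)=\int_0^wg(s,v)\,ds$. Let $\kappa(s)$ be the length of $\{v\in[0,\theta_J]:b(v)<s\}$. Then $\varphi'=-b\varphi$ and $P'=\kappa P$ almost everywhere, and $P$ increases from $1$ to $\infty$.

\begin{lemma}\label{lem:bathtub}
For $0\le C\le\theta_J$ and every bounded measurable $\omega\ge0$,
\begin{equation*}
\varphi(C)\Big(e^{\int_0^C\omega}-1\Big)\le\int_0^CG(\omega(v),v)\,dv.
\end{equation*}
\end{lemma}

\begin{proof}
Let $S=\int_0^C\omega$ and $\mu=\varphi(C)e^S$. Then
\begin{align*}
&\mu S-\int_0^CG(\omega(v),v)\,dv
=\int_0^C\!\!\int_0^{\omega(v)}\!(\mu-g(s,v))\,ds\,dv\\
&\quad\le\int_0^Cb\,(\mu-\varphi)^+\,dv+\int_0^\infty\kappa\,(\mu-P)^+\,ds\\
&\quad=\int_{\varphi(C)}^1(\mu-q)^+\frac{dq}q+\int_1^\infty(\mu-q)^+\frac{dq}q\\
&\quad=\mu S-(\mu-\varphi(C)).
\end{align*}
The third line substitutes $q=\varphi(v)$ and $q=P(s)$. Canceling $\mu S$ proves the lemma.
\end{proof}

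\begin{lemma}\label{lem:balance}
$\displaystyle\sum_{j=1}^J\frac{r_j}{w_j}\int_0^{\theta_J}G(w_j,v)\,dv=\int_\theta^{\theta_J}\varphi$.
\end{lemma}

\begin{proof}
Let $I_j=\int_{\theta_{j-1}}^{\theta_j}\varphi$. We integrate $g$ over $[0,w_j]\times[0,\theta_J]$. The region $s\le b(v)$ contributes
\begin{equation*}
\int_0^{\theta_J}\min(w_j,b)\,\varphi=1-\varphi(\theta_j)+w_j\sum_{i>j}I_i.
\end{equation*}
The rest contributes $\int_0^{w_j}\kappa P=\varphi(\theta_j)e^{w_j\theta_j}-1$. By~\eqref{eq:theta},
\begin{align*}
w_jI_j&=\varphi(\theta_j)\big(e^{w_j(\theta_j-\theta_{j-1})}-1\big)\\
&=p_j\,\varphi(\theta_j)\big(e^{w_j\theta_j}-1\big).
\end{align*}
The $j$-th term of the sum is therefore $(1-x_{j-1})I_j+r_j\sum_{i>j}I_i$. These terms add up to $\sum_jI_j$.
\end{proof}

\paragraph{The induction}
Let $C_t=y_0+\dots+y_t$ and $C_{-1}=0$, and let $\mathcal I_t=[C_{t-1},C_t)$, an interval of length $y_t$. We have $C_0=\theta\le\theta_J$. Suppose that $C_{N-1}\le\theta_J$. For $1\le t\le N$ and any profile, apply Lemma~\ref{lem:bathtub} with $C=C_{t-1}$ and $\omega=W_k$ on $\mathcal I_{t-k}$ for $1\le k\le t$. Taking expectations and using~\eqref{eq:y},
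\begin{equation*}
\varphi(C_{t-1})\,y_t\le\lambda\,\E\sum_{k=1}^t\int_{\mathcal I_{t-k}}G(W_k,v)\,dv.
\end{equation*}
Sum this over $t$. For fixed $k$ the intervals $\mathcal I_{t-k}$ are disjoint subsets of $[0,\theta_J]$. Since $\varphi$ decreases, $G\ge0$, and $G(0,v)=0$,
\begin{align*}
\int_\theta^{C_N}\varphi
&\le\sum_{t=1}^N\varphi(C_{t-1})\,y_t
\le\lambda\,\E\sum_k\int_0^{\theta_J}G(W_k,v)\,dv\\
&=\sum_{j=1}^J\frac{r_j}{w_j}\int_0^{\theta_J}G(w_j,v)\,dv
=\int_\theta^{\theta_J}\varphi,
\end{align*}
by Lemma~\ref{lem:balance}. As $\varphi>0$, it follows that $C_N\le\theta_J$. This proves~\eqref{eq:main}.

The means of $T$ and $\Tstar$ agree, so expanding~\eqref{eq:main} at $\theta=0$ orders the variances. Write $M_j=1/(1-x_j)$ and $\theta_j=M_j(\theta+v_j\theta^2/2)+O(\theta^3)$. Then~\eqref{eq:theta} gives $v_0=0$ and $v_j=v_{j-1}+w_j(M_j-M_{j-1})$. Since $\Var\Tstar=\Tbar v_J$, this proves~\eqref{eq:var}.\hfill$\square$

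\subsection{Percentile guarantees}

Requests see longer iterations than the average one. The next bound accounts for this bias.

\begin{corollary}\label{cor:tail}
Let $B=\infty$. Consider a typical request with profile $W$ and largest step $\hat w$, and let $A$ be any fixed convex combination of $\That_0,\dots,\That_L$. For $0<\theta<\theta'$ and all $x$,
\begin{equation}\label{eq:tail}
\Prob_W(A>x)\le\frac{\exp\big((\alpha+\hat w)\,\Theta(\theta')-\theta x\big)}{e\,(\theta'-\theta)\,\Tbar}.
\end{equation}
In particular, this bounds the tail of each inter-token gap, of their average, and of $\mathrm{TTFT}/(c+2)$.
\end{corollary}

\begin{proof}
Use~\eqref{eq:palm} with $d=k$, $\zeta_0=\theta$, and all other $\zeta_t=0$. The second factor is at most $e^{\hat w\Theta(\theta)}$. Since $T_{-k}$ and $T_0$ have the same law, the Hardy--Littlewood inequality gives
\begin{equation*}
\E[T_{-k}e^{\theta T_0}]\le\E[Te^{\theta T}]\le\frac{\E e^{\theta'T}}{e(\theta'-\theta)}.
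\end{equation*}
Together with~\eqref{eq:main}, this bounds $\E_We^{\theta\That_k}$ uniformly in $k$. Jensen's and Markov's inequalities finish the proof.
\end{proof}

\subsection{When only the largest step is known}

Let $K(d)=\sum_tu_tu_{t+d}$, a nonnegative even function on $\mathbb Z$.

\begin{theorem}\label{thm:max}
Let $B=\infty$ and let every step have work at most $w$.

(a) $T\le_{\mathrm{cx}}\alpha+w\,\NB(\alpha/w,\rho)$.

(b) For every profile and $0\le k\le L$,
\begin{equation*}
\frac{\alpha}{1-\rho}\le\E_W\That_k\le\frac{\alpha+w}{1-\rho}-wK(k).
\end{equation*}
The upper bound is an equality when all steps have work $w$, whatever the distribution of $L$.
\end{theorem}

Part (a) is proved in Appendix~\ref{apx:convex}. It is sharp by Theorem~\ref{thm:main}(b) with $J=1$. In part (b), $(\alpha+w)/(1-\rho)$ is the mean service time per step in the birth--death chain with $\delta=w$.

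\begin{proof}[Proof of (b)]
The lower bound follows from~\eqref{eq:mean}. Let $\overline K(d)=\sum_{i\ge d}K(i)$. Using $W_iW_j\le w\,W_{\max(i,j)}$,
\begin{align*}
R_k&=\lambda\sum_{i,j}\E[W_iW_j]\,K(k+i-j)\\
&\le w\sum_jh_j\big(\overline K(k+1-j)-\overline K(k+j)\big).
\end{align*}
The recursion for $u$ gives $\sum_jh_jK(d\mp j)=K(d)-u_{\mp d}$. Summing the first identity over $d\ge k+1$ and the second over $d\ge k$ yields $R_k\le w(\sum_{d\ge k}u_d-K(k))$. Add $Z_k\le w\sum_{d<k}u_d$ and use~\eqref{eq:mean}. Both estimates are equalities when all steps have work $w$.
\end{proof}

\section{Finite Maximum Batch Size}\label{sec:cap}

For $B<\infty$ the utilization of~\cite{RT} generalizes to
\begin{equation*}
\rho_B=\rho+\lambda\alpha\,\E L/B.
\end{equation*}
Let $\sigma=1-\rho_B$, and let $\eta$ be $\lambda$ times the largest value of $\wtot$. Let $X_t$ be the batch size in iteration $t$, and let $Q_t$ be the number of requests denied admission at its start. Thus $Q_t>0$ implies $X_t=B$.

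\begin{theorem}\label{thm:cap}
If $\sigma>0$, the server has a unique steady state. Define
\begin{equation*}
\Gamma=\frac{2B\sigma^2}{25(1+\eta)},\qquad
p=\frac{20(1+\eta)\,\ell}{\sigma^3}\,e^{-\Gamma}.
\end{equation*}

(a) In steady state, the probability that $Q_t>0$ in any of $\ell$ given consecutive iterations is at most $p$.

(b) The joint law of the typical request's profile and of the times from its arrival to the end of each step is within $5B^2p/(\lambda\Tbar)$ in total variation of the law for $B=\infty$.
\end{theorem}

Suppose that $\eta$ is bounded and that $\ell$ and $1/(\lambda\alpha)$ grow at most polynomially in $B$. Then both bounds tend to zero once $\sigma$ exceeds a large enough multiple of $\sqrt{\log B/B}$. We prove (a) here and (b) in Appendix~\ref{apx:transfer}.

\paragraph{Stability}
Reveal each profile on admission. The queue length and the remaining profiles in the batch then form a Markov chain. Its empty state is always reachable and has a self-loop. Let $\overline X=\lambda\Tbar\,\E L$, which is less than $B$ because $\sigma>0$. Take the number of remaining steps plus $\overline X/\alpha$ times the remaining work, counting waiting requests at their means. This function has drift $\overline X-X_t$, which equals $\overline X-B<0$ outside the finite set $\{Q_t=0\}$. Foster's criterion gives ergodicity. In steady state $\E T_t=\alpha+\rho\,\E T_t$, so an iteration admits $\lambda\Tbar$ requests on average.

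\paragraph{An exponential supermartingale}
Put
\begin{equation*}
a=1+\frac\sigma4,\quad\chi=1-a^2\rho,\quad
\Lambda=\frac{\sigma}{5(1+\eta)},\quad\vartheta=\chi\Lambda.
\end{equation*}
Then $\chi\ge1-a^2\rho_B\ge\sigma/2$, and $e^x-1\le ax$ for $0\le x\le\sigma/4$. For $t\ge1$ define
\begin{align*}
\Lambda_t&=\vartheta\,\Prob(L\ge t)+a^2\sum_{k<t}h_k\Lambda_{t-k},\\
\psi_t&=\lambda(e^{\Lambda_t}-1),\\
F_t&=\frac\vartheta a\,\ind\{L\ge t\}+\sum_{k<t}W_k\psi_{t-k}.
\end{align*}
By induction $\Lambda_t\le\Lambda$, and summation gives $\sum_t\Lambda_t=\Lambda\,\E L$. Hence $\psi_t\le a\lambda\Lambda_t$ and $F_t\le(1+a\eta)\Lambda\le\sigma/4$. It follows that $\log\E e^{F_t}\le a\,\E F_t\le\Lambda_t$.

Start the server empty in iteration $0$ and fix $N\ge1$. Let $A_s$ count the arrivals in iteration $s$. For $t=N,\dots,1$, multiply by $\exp(\Lambda_tA_{N-t}-\psi_tT_{N-t})$, and then by $\exp(F_t-\Lambda_t)$ for each request admitted in iteration $N-t+1$. Every factor has conditional mean at most one, so the product has mean at most one. The terms $F_t$ of all admitted requests add up to
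\begin{equation*}
\frac\vartheta aX_N+\sum_{t=1}^N\psi_t(T_{N-t}-\alpha).
\end{equation*}
Arrivals minus admissions are the increments of $Q$. Therefore
\begin{equation}\label{eq:super}
\E\exp\Big(\frac\vartheta aX_N+\vartheta\Delta_N\Big)\le\exp(a\lambda\alpha\Lambda\,\E L),
\end{equation}
where $\vartheta\Delta_N=\sum_{t=1}^N\Lambda_t(Q_{N-t+1}-Q_{N-t})$. We have
\begin{equation*}
\frac\vartheta aB-a\lambda\alpha\Lambda\,\E L=\frac{\Lambda B}a(1-a^2\rho_B)\ge\Gamma,
\end{equation*}
so~\eqref{eq:super} gives $\E[e^{\vartheta\Delta_N};Q_N>0]\le e^{-\Gamma}$. Let $\varepsilon_N=(\Delta_N+1/\vartheta)^+\ind\{Q_N>0\}$. Since $(1+x)^+\le e^x$,
\begin{equation}\label{eq:eps}
\E\varepsilon_N\le e^{-\Gamma}/\vartheta.
\end{equation}

\paragraph{A maximum principle}
Define $S_N=Q_N+a^2\sum_kh_kS_{N-k}$, with $S_N=0$ for $N\le0$. The sequences $(S_N)$ and $(\Lambda_t)$ arise from $(Q_N)$ and $(\vartheta\Prob(L\ge t))$ by convolution with the same kernel. Moving this kernel from one factor to the other,
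\begin{align*}
\Delta_N&=\sum_{t\ge1}\Prob(L\ge t)(S_{N-t+1}-S_{N-t})\\
&=S_N-\sum_{t\ge1}\Prob(L=t)\,S_{N-t}.
\end{align*}
Let $D$ be the maximum of $S_{N-1},\dots,S_{N-\ell}$. If $Q_N=0$, then $S_N\le(1-\chi)D$. If $Q_N>0$, then $S_N\le D+\Delta_N\le D-1/\vartheta+\varepsilon_N$. In both cases
\begin{equation*}
S_N\le\Psi(D)+\varepsilon_N,\qquad\Psi(x)=x-\min(\chi x,1/\vartheta).
\end{equation*}

Divide the iterations into blocks of length $\ell$. Let $D_i$ be the maximum of $S$ over block $i$, with $D_0=0$, and let $E_i$ be the sum of $\varepsilon_N$ over that block. The function $\Psi$ is nondecreasing and $1$-Lipschitz, with $\Psi(x)\le x$. Induction within a block therefore gives $D_{i+1}\le\Psi(D_i)+E_{i+1}$. If $Q>0$ somewhere in block $i$, then $D_i\ge1$ and $D_i-\Psi(D_i)\ge\chi$. By telescoping, the number of such blocks among the first $I$ is at most $\chi^{-1}\sum_{i\le I+1}E_i$. Take expectations, divide by $I$, and let $I\to\infty$. By ergodicity and~\eqref{eq:eps}, the steady-state probability of such a block is at most $\ell e^{-\Gamma}/(\chi^2\Lambda)\le p$.\hfill$\square$

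\section{Comparison with the Birth--Death Model}\label{sec:sizing}

We take $B=\infty$ and use the parameters fitted in~\cite{RT} for Llama-3.1-8B, namely $\alpha=6.68$, $\beta=2.01\times10^{-2}$, and $\gamma=5.52\times10^{-5}$ milliseconds. The figures below are consequences of the model and are not measurements.

\paragraph{Mean latency}
On a server that only decodes, with contexts of at most $4096$ tokens, every step has work below $0.247$~ms. By Theorem~\ref{thm:max}(b), the mean of every inter-token gap lies within $3.7\%$ of $\alpha/(1-\rho)$, for every length distribution and every $\rho<1$. The load must be computed exactly, however. For fixed $c$, substituting mean lengths into~\eqref{eq:profile} omits $\lambda\gamma(\Var(m)/2+\Cov(n,m))$ from $\rho$.

\paragraph{Variability}
Now include prefill, with $n=1024$, $m=512$, $c=1$, and five requests per second. This is the baseline load of the TTFT-bound scenario in~\cite{RT}. Then $W_1\approx20.64$~ms, $\delta\approx0.131$~ms, and $\rho\approx0.336$. The chain~\eqref{eq:chain} predicts $\Var T/\Tbar=\delta\rho/(1-\rho)\approx0.066$~ms. Theorem~\ref{thm:exact} gives $R_0\ge\lambda W_1^2$, and together with~\eqref{eq:var} we obtain
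\begin{equation*}
2.12\text{ ms}\le\Var T/\Tbar\le4.21\text{ ms}.
\end{equation*}
The chain thus understates the variance by a factor of more than thirty, although all requests are identical. The histogram bound is within a factor of two of the true value.

\paragraph{Replica sizing}
Routing requests uniformly at random to $q$ replicas divides every $r_j$ by $q$. A controller can test a candidate $q$ by evaluating~\eqref{eq:theta} in $O(J)$ operations and applying~\eqref{eq:tail}. An allocation that passes meets the percentile target, within the model, for every workload with that histogram.

\section{Discussion and Future Work}\label{sec:discussion}

Theorem~\ref{thm:main} is sharp over all profiles with a given histogram. It need not be sharp within the family~\eqref{eq:profile} at fixed $\beta$ and $\gamma$. When the full length distribution is known, Theorem~\ref{thm:exact} removes this slack. The cascade bounds exponential moments and the variance, and we do not claim that its quantiles bound those of $T$. Whether $T\le_{\mathrm{cx}}\Tstar$ for $J\ge2$ is open.

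The constants in Theorem~\ref{thm:cap} are too large to certify the examples above at $B=256$. The theorem locates the effect of the batch limit as $B$ grows. It controls probabilities, and it does not bound the mean waiting time.

Shared token budgets, memory limits, and correlated arrivals all couple the families and fall outside our model. Memory limits in particular can produce congestion cycles~\cite{Ao}, so an extension in that direction may need further hypotheses.

\section{Conclusion}

Under Poisson arrivals and additive step work, continuous batching with unlimited batch size is exactly solvable. Given only the work histogram, its largest exponential moments are those of a sorted cascade of birth--death chains. Given only the load and the largest step, its worst case in the convex order is a single chain. A large batch limit changes the latency distribution little until utilization approaches one, under the size conditions of Section~\ref{sec:cap}. The chain introduced in~\cite{RT} as an approximation is thus the building block of sharp worst-case bounds.

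\appendices

\section{Sharpness of the cascade}\label{apx:sharp}

We prove Theorem~\ref{thm:main}(b). Let requests of class $j$ have $L_j$ steps of work $w_j$ and arrive at rate $r_j/(w_jL_j)$. This gives the required histogram for any lengths $L_j$. Fix $\theta>0$ with $\theta_J<\infty$. Let $C^{(j)}$ be the value of $\sum_ty_t$ when only classes $1,\dots,j$ are present, with $C^{(0)}=\theta$. Part (a) gives $C^{(j)}\le\theta_j$. We claim that, for fixed $L_1,\dots,L_{j-1}$,
\begin{equation}\label{eq:claim}
\liminf_{L_j\to\infty}\,(1-p_j)\big(1-e^{-w_jC^{(j)}}\big)\ge1-e^{-w_jC^{(j-1)}}.
\end{equation}

Write $w=w_j$ and $L=L_j$. Unprimed quantities refer to classes $1,\dots,j$ and primed ones to classes $1,\dots,j-1$. Let $z_t=e^{-wC_t}$, with $z_t=1$ for $t<0$. For $t\ge1$, class $j$ contributes to~\eqref{eq:y} the term
\begin{equation*}
s_t=\frac{r_j}{wL}\Big(\frac{z_{t-1-L}}{z_{t-1}}-1\Big)\in[0,H/L],
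\qquad H=\frac{r_je^{w\theta_j}}w.
\end{equation*}
Telescoping gives $\sum_{t\ge1}z_{t-1}s_t=(r_j/w)(1-z_\infty)$.

Monotonicity of~\eqref{eq:y} gives $y_t\ge y'_t$. The inequality $e^x-1\ge x$ gives $y_t\ge s_t+\sum_{k\le t}h'_ky_{t-k}$, and hence $y_t\ge\sum_{i<t}u'_is_{t-i}$. For fixed $N$, since $z_t$ is nonincreasing,
\begin{align*}
\frac{z_N-z_\infty}w
&\ge\sum_{t>N}z_ty_t\ge U'_N\sum_{t>N}z_{t+N}\,s_t\\
&\ge U'_N\Big(\frac{r_j}w(1-z_\infty)-\frac{(2N+1)H}L\Big).
\end{align*}
The last step restores the first $N$ terms and uses $\sum_t(z_{t-1}-z_{t+N})\le N+1$. As $z_N\le e^{-wC'_N}$, we obtain
\begin{equation*}
(1-r_jU'_N)(1-z_\infty)\ge1-e^{-wC'_N}-O(1/L).
\end{equation*}
Let $L\to\infty$ and then $N\to\infty$. Since $r_jU'_N\to p_j$, this proves~\eqref{eq:claim}.

Comparing~\eqref{eq:claim} with~\eqref{eq:theta}, we can choose $L_1,\dots,L_J$ in turn so that $C^{(J)}$ is arbitrarily close to $\theta_J$, simultaneously for finitely many $\theta$. A diagonal sequence then has $\E e^{\theta T}\to\E e^{\theta\Tstar}$ at all rational $\theta$ in an interval $(0,\bar\theta)$ on which $\Theta$ is finite. The bound~\eqref{eq:main} provides tightness and uniform integrability. Every subsequential limit thus has the transform of $\Tstar$ on that interval, and so has the same law. Fatou's lemma and part (a) identify the suprema.\hfill$\square$

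\section{The convex order bound}\label{apx:convex}

We prove Theorem~\ref{thm:max}(a). Mark each step of iteration $0$ independently, with probability equal to its work divided by $w$. If $N$ counts the marks, Jensen's inequality gives $T\le_{\mathrm{cx}}\alpha+wN$. Let $N_t$ count the marks in the family of a request that arrives in iteration $-t$, where $t\ge1$. Then $\lambda w\,\E N_t=u_t$.

Explore this family depth first. On visiting a request, reveal its profile and whether it has a mark. Then scan its pieces before iteration $0$ backward in time, and suspend the scan to visit each child that is found.

Stop when the $i$-th mark is revealed. All unscanned time of visited requests belongs to the current request and its ancestors. An ancestor's unscanned time precedes the arrival of the next request on this line, whose own steps lie in later iterations. Each iteration $-s$ with $1\le s<t$ therefore contains unscanned time from at most one step, of length at most $w$. The arrivals in this time are still Poisson. The expected number of further marks is thus at most $\sum_{s=1}^{t-1}\lambda w\,\E N_s=U_{t-1}-1$.

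With $H_i=\E(N_t-i)^+$, this says that for $i\ge1$
\begin{equation*}
H_i\le(U_{t-1}-1)\,\Prob(N_t\ge i)=(U_{t-1}-1)(H_{i-1}-H_i).
\end{equation*}
Hence $H_i\le H_0(1-1/U_{t-1})^i$. The variable $N$ is compound Poisson with jump intensities $\nu(k)=\lambda\alpha\sum_t\Prob(N_t=k)$ for $k\ge1$, and
\begin{align*}
\sum_k(k-i)^+\nu(k)
&\le\frac\alpha w\sum_{t\ge1}(U_t-U_{t-1})\Big(1-\frac1{U_{t-1}}\Big)^i\\
&\le\frac\alpha w\int_1^{1/(1-\rho)}\Big(1-\frac1v\Big)^i\,dv\\
&=\frac\alpha w\sum_{k\ge1}(k-i)^+\frac{\rho^k}k,
\end{align*}
with equality for $i=0$. The last identity holds because the integral and the sum both vanish at $\rho=0$ and have derivative $\rho^i/(1-\rho)^2$.

The numbers $(\alpha/w)\rho^k/k$ are the jump intensities of $\NB(\alpha/w,\rho)$. Add jumps of size zero so that the two total intensities agree. The jump distributions are then ordered in the convex order, and so are their Poisson sums.\hfill$\square$

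\section{Transfer to the finite batch}\label{apx:transfer}

We prove Theorem~\ref{thm:cap}(b). Let $r=\lceil B\sigma\rceil+1$. Run the limited server in steady state. Start an unlimited copy from its batch in iteration $-r\ell$, with the same later arrivals. The two agree through iteration $\ell$ unless $Q_t>0$ for some $-r\ell\le t\le\ell$. By part (a), this has probability at most $(r+2)p\le4Bp$.

Couple the copy with a stationary unlimited server by sharing all families rooted in iteration $-r\ell$ or later. Each generation advances by at most $\ell$ iterations. The two unlimited servers therefore agree from iteration $0$ on, unless a request in one of their batches at $-r\ell$ goes on to have a descendant of generation $r$. The two batches hold at most $2B$ requests in expectation. This event thus has probability at most $2B\eta\rho^{r-1}\le2B\eta e^{-B\sigma^2}\le Bp$.

Outside an event of probability $5Bp$, the two stationary servers admit the same requests in iteration $1$ and give them the same latencies. The limited server admits at most $B$ requests, and both admit $\lambda\Tbar$ on average. Hence the probability of any set of outcomes for the typical request exceeds its value for $B=\infty$ by at most $5B^2p/(\lambda\Tbar)$.\hfill$\square$

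\end{document}
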